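\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Identification of Monotone Wiener Systems in Feedback:\\
Measured Nonlinearities Are Tractable, a Hidden One Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers networks of Wiener systems, in which unknown rational filters
and unknown monotone functions are connected in feedback and observed through noisy
sensors. Examples are Wiener, Hammerstein--Wiener and Lur'e systems, and contracting
recurrent networks. If the loop obeys an incremental circle criterion, a
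polynomial-time estimator predicts the noise-free outputs from a single record of
length $T$. Up to a factor polynomial in the size of the system and in $\log T$, its
mean squared error is $T^{-2/3}$ when the slopes of the monotone functions are bounded
below, which is the minimax exponent, and $T^{-1/2}$ otherwise. The input is an
arbitrary bounded signal. For networks with FIR links, a convex program then returns a
stable model of the true structure whose free-run simulation error is also of order
$T^{-2/3}$. The sensors cannot be dispensed with. If a single one is removed, which
gives a Wiener--Hammerstein system, then attaining any polynomial rate in polynomial
time is as hard as learning parities with noise.
\end{abstract}

\section{INTRODUCTION}

Block-oriented models combine linear filters with static nonlinearities. The Wiener
system, a filter followed by a nonlinearity, is among the simplest; see
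\cite{schoukens} for a survey. Methods for such models can be grouped into
(i) correlation methods, which need a special input distribution
\cite{billings,greblicki};
(ii) prediction error and likelihood methods, which search a nonconvex criterion
locally \cite{wigren,hagenblad};
(iii) methods built on monotonicity \cite{zhang,bai,minlip}, among them the Isotron
and its successors \cite{isotron,kakade}; and
(iv) convex equation-error methods for feedback models \cite{tobenkin17}.

Global guarantees under noise are scarce once the nonlinearity sits inside a loop.
The results in \cite{isotron,kakade} concern static models with exactly known
regressors. Those in \cite{foster,kowshik} allow feedback, but the nonlinearity is
known and the state is measured without error. Sensor noise puts errors into the
regressors and biases equation-error methods; \cite{tobenkin13} removes this bias by
repeating the experiment. To our knowledge, no method with running time polynomial in
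the order was known to be consistent from one noisy record of a feedback system with an
unknown nonlinearity and an arbitrary input.

The starting point of this work is the MINLIP estimator of Pelckmans \cite{minlip},
which fits a monotone FIR Wiener model by one quadratic program and is analysed there
for noiseless data. That paper leaves the influence of noise open, suggests that the
order need not be specified in advance, and expresses the hope that the approach will
reach more general nonlinear systems. We ask how far tractable identification with
unknown monotone nonlinearities extends when the data are noisy. The answer depends on
where the sensors are. Hidden linear states and feedback cost only polynomial factors,
whereas one nonlinearity with neither its input nor its output measured makes the
problem hard.

There are three main results. Section 2 defines the model class and the estimator, and
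shows that its residuals are nearly uncorrelated with the output of every low-order
filter driven by the inputs and by its own predictions. Section 3 deduces the rates
(Theorem~\ref{thm.rate}) and obtains a model from a convex program of MINLIP type
(Theorem~\ref{thm.model}). Section 4 proves the hardness result
(Theorem~\ref{thm.hard}). Section 5 lists limitations and open questions.

Several ingredients come from elsewhere. Feeding back the model's own output and arguing
by passivity goes back to Landau \cite{landau} for linear systems. The predictions are
chosen by defensive forecasting \cite{vovk,chernov}, with the Gaussian mixtures of
\cite{delapena} and the interleaving of \cite{weinberger}. Testing residuals against
functions of the prediction itself is used for static models in
\cite{isotron,gollakota,okoroafor,noarov}. Dictionaries of modulated filters for linear
prediction appear in \cite{hazan}, and \cite{slip} shows that no single small subspace
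of filters can represent all complex poles.

\section{Identification of Networks of Monotone Wiener Systems}

\subsection{The Model Class}

Signals are indexed by $t=1,\dots,T$ and vanish for $t\le0$. They carry the Euclidean
inner product and norm, and $\iota$ is the unit impulse at $t=1$. A power series $G$ in
the backshift $\zeta=q^{-1}$ acts on signals by convolution. We write $\|G\|$ for the
norm of this operator on signals of length $T$, and $\|G\|_1\ge\|G\|$ for the sum of the
moduli of its coefficients. The letter $C$ denotes absolute constants. Throughout,
$T\ge1024$ and $L=\lceil\log_2T\rceil$.

\begin{Definition}[Wiener Network of Order $n$]\label{def.net}
The network has inputs $u_t\in[-1,1]^{n_u}$ and noise-free outputs
$x_t\in[-1,1]^{n_y}$. Put $d=n_u+n_y$ and $s_t=(u_t,x_{t-1})\in\R^d$. Node $i$ obeys
\begin{equation}\label{eq.net}
 x_{i,t}=f_i(z_{i,t}),\qquad
 z_i=Z_i(x):=G_{i0}\,\iota+\sum_{j=1}^{n_u}G_{ij}u_j+\sum_{j=1}^{d}H_{ij}\,g_{ij}(s_j).
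\end{equation}
Here $f_i:\R\to\R$ is nondecreasing and $1$-Lipschitz with $|f_i(0)|\le1$, and $g_{ij}$
is $1$-Lipschitz with $g_{ij}(0)=0$. Each filter of node $i$ has the form $B/A_i$, with
real polynomials of degree at most $n$, where $\|B\|_1\le T^n$ and
$A_i=\prod_{l=1}^n(1-\lambda_{il}\zeta)$ with all $|\lambda_{il}|\le1$.
We assume $n,d\le T$.
\end{Definition}

All functions and filters are unknown, and so is $n$. The term $G_{i0}\iota$ accounts for
the initial state. As in \cite{minlip}, Lipschitz constants have been moved into the
gains of the filters. Poles may be repeated and may lie on the unit circle.

For positive weights $\mu_i$ summing to one, put
$\ip{a}{b}_\mu=\sum_i\mu_i\ip{a_i}{b_i}$, with norm $\|\cdot\|_\mu$. The input being
fixed, $Z(p)$ denotes the second expression in (\ref{eq.net}) with $p$ in place of $x$.

\begin{Definition}[Circle Condition]\label{def.circle}
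The network has margin $\alpha\in(0,1]$ and gain $\Gamma\ge0$ for the weights $\mu$ if
$\sum_j\|H_{ij}\|\le\Gamma$ for each $i$, and if all signals $p,p'$ with entries in
$[-1,1]$ satisfy
\begin{equation}\label{eq.circle}
 \ip{p-p'}{Z(p)-Z(p')}_\mu\le(1-\alpha)\|p-p'\|_\mu^2,\qquad
 \|Z(p)-Z(p')\|_\mu\le\Gamma\|p-p'\|_\mu .
\end{equation}
\end{Definition}

The filters $G_{ij}$ do not enter this condition. The class contains the following.
\begin{enumerate}
\item Wiener systems: all $H_{ij}=0$, so that $\alpha=1$ and $\Gamma=0$.
Hammerstein--Wiener systems also have $\alpha=1$.
\item Lur'e systems $x=f(Gu+\zeta Hx)$ with $H$ stable and
$\mathrm{Re}\,\zeta H(\zeta)\le1-\alpha$ for $|\zeta|=1$. This is the classical circle
criterion \cite{zames}, and it gives (\ref{eq.circle}) by Parseval's identity.
\item Lur'e systems $x=Gu+\zeta Hg(x)$, measured at the input of the nonlinearity, with
$\|H\|\le1-\alpha$.
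\item Recurrent networks $x_t=f(Wx_{t-1}+W'u_t)$ with unknown activations, when $W$ is a
contraction in some diagonally weighted Euclidean norm.
\end{enumerate}
We observe $u_t$ and a noisy version $y_t\in[-1,1]^{n_y}$ of $x_t$. In the rest of this
section $y$ is an arbitrary such sequence.

\subsection{Identification by Decorrelation}

The estimator produces predictions $p_t\in[-1,1]^{n_y}$ of $x_t$. To see the idea, suppose
that $f$ has an inverse $h$. The signal $Z(p)-h(p)$ is the equation error of the
\emph{true} system, evaluated at the predictions. By the circle condition its inner
product with $x-p$ is at least $\alpha\|x-p\|_\mu^2$. It is therefore enough to make the
residual $y-p$ uncorrelated with it. As the true system is unknown, we do this for all
systems at once, by means of a polynomial number of tests.

\begin{Definition}[Regressors]
For $1\le J\le T$ and $0\le k\le J$ let
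$\rho_{J,k}(p)=\min\{1,\max\{0,J(p+1)/2-k+1\}\}$.
The regressor of resolution $J$ at node $i$ is the vector signal with entries
\[
 \iota_t,\qquad \rho_{J,k}(u_{j,t}),\qquad \rho_{J,k}(p_{j,t-1}),\qquad \rho_{J,k}(p_{i,t})
 \qquad\text{(all $j$ and $k$)}.
\]
Its dimension is at most $5dJ\le T^3$. Each of the $T+1$ scalar signals
$\rho_{T,k}(p_{i,t})$ also counts as a regressor at node $i$.
\end{Definition}

For a function $g$ on $[-1,1]$ let $g^{[J]}$ be its linear interpolant at the knots
$c_k=-1+2k/J$. Then
\begin{equation}\label{eq.interp}
 g^{[J]}=g(-1)\rho_{J,0}+\sum_{k=1}^J\big(g(c_k)-g(c_{k-1})\big)\rho_{J,k},
\end{equation}
and $|g-g^{[J]}|\le1/J$ if $g$ is $1$-Lipschitz.

\begin{Definition}[Bands and Tests]
For an order $1\le n\le T$ put
\[
 m=30nL,\qquad D=16nm^2,\qquad \sigma=T^{9n},\qquad N_k=4nm^22^k\quad(0\le k\le L).
\]
A band of order $n$ is a pair $(N,I)$, where $N$ is one of the $N_k$ and $I$ consists of
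$\min(D,N)$ cyclically consecutive residues modulo $N$. Its filters are
\[
 F_{N,\nu}=\frac1N\sum_{\tau=0}^{N-1}e^{2\pi\mathrm{i}\nu\tau/N}\zeta^\tau,\qquad\nu\in I.
\]
A test at node $i$ consists of a regressor $v=(v^1,\dots,v^Q)$, an order, and a band of
that order. Its feature vector $\phi_t$ lists the real and imaginary parts of all
$(F_{N,\nu}v^c)_t$. The set of tests at a node is denoted by $\B$.
\end{Definition}

The features are sliding Fourier coefficients. A test has at most $2QD$ of them, each in
$[-1,1]$. Moreover $N_k\le7200n^3L^2T\le T^6$, and hence $|\B|\le T^{10}$. Once the inputs
up to time $t$ and the earlier predictions are fixed, $\phi_t=\phi_t(p)$ depends only on
the scalar $p=p_{i,t}$.

\begin{Definition}[Decorrelating Estimator]\label{def.est}
Fix a prediction horizon $1\le\ell\le T$. At time $t$, do the following for each node $i$.
With $r_\tau=(y_{i,\tau}-p_{i,\tau})/2$, form for each test
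\[
 V=\sigma^{-2}\mathrm{Id}+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad
 S=\sum_\tau r_\tau\phi_\tau,
\]
where $\tau$ runs over the positive integers among $t-\ell,t-2\ell,\dots$. Put
$\mathcal E(V,S)=\det(\sigma^2V)^{-1/2}\exp(\frac12S^\top V^{-1}S)$ and, with
$\phi=\phi_t(p)$,
\[
 \Delta_t(p)=\frac1{2|\B|}\sum_{\B}
 \Big(\mathcal E(V+\phi\phi^\top,S+\phi)-\mathcal E(V+\phi\phi^\top,S-\phi)\Big).
\]
Choose $p_{i,t}=p\in[-1,1]$ such that $|\Delta_t(p)|\le1/T$, or $p=1$ and
$\Delta_t(1)\ge0$, or $p=-1$ and $\Delta_t(-1)\le0$.
\end{Definition}

By induction, $p_t$ depends on the measurements only through $y_1,\dots,y_{t-\ell}$.
The estimator uses none of $n,\alpha,\Gamma,\mu$.

\subsection{Decorrelation of the Residuals}

\begin{Lemma}[Every Test Is Passed]\label{lem.test}
The predictions exist and can be computed in time polynomial in $T$. For every test at
node $i$, of order $n$ and with a regressor of dimension $Q$, and every $\theta$ with
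$\|\theta\|_\infty\le\sigma$,
\[
 \sum_{t=1}^T\Big(r_t\,\theta^\top\phi_t-\tfrac12(\theta^\top\phi_t)^2\Big)\le C\ell QDnL .
\]
\end{Lemma}

\begin{proof}
Fix a residue class of times modulo $\ell$. A Gaussian integral gives
\begin{equation}\label{eq.mix}
 \mathcal E(V,S)=\E_{\theta\sim\mathcal N(0,\sigma^2\mathrm{Id})}
 \exp\sum_\tau\Big(r_\tau\theta^\top\phi_\tau-\tfrac12(\theta^\top\phi_\tau)^2\Big).
\end{equation}
For $|r|\le1$ and real $a$, convexity and $\cosh a\le e^{a^2/2}$ give
$e^{ra-a^2/2}\le1+r\sinh(a)e^{-a^2/2}$. Hence adding time $t$ to the sums raises the
average of $\mathcal E(V,S)$ over $\B$ by at most $r_t\Delta_t(p_{i,t})$. This is at most
$1/T$ in each of the three cases of Definition~\ref{def.est}, because $r_t\le0$ when
$p_{i,t}=1$ and $r_t\ge0$ when $p_{i,t}=-1$. The average starts at $1$, so at the end
$\mathcal E(V,S)\le2|\B|$ for every test. The part of the sum in the lemma that belongs to
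this residue class equals
\[
 \theta^\top S-\tfrac12\theta^\top V\theta+\frac{\|\theta\|^2}{2\sigma^2}
 \le\tfrac12S^\top V^{-1}S+QD
 \le\log(2|\B|)+QD\log(1+\sigma^2T)+QD,
\]
where the last step uses Hadamard's inequality. This is at most $CQDnL$. Now sum over the
$\ell$ classes.

If neither endpoint is admissible then $\Delta_t(-1)>0>\Delta_t(1)$, and we use bisection.
The integrand in (\ref{eq.mix}) is at most $e^{T/2}$, the function $\sinh(a)e^{-a^2/2}$ has
a bounded derivative, and each feature is $T$-Lipschitz in $p$. So $\Delta_t$ has Lipschitz
constant $e^{O(T\log T)}$, and $O(T\log T)$ steps suffice. Each step handles polynomially
many matrices of polynomial size. Since $V\succeq\sigma^{-2}\mathrm{Id}$ and $\Delta_t$ is
needed only to accuracy $1/(4T)$, polynomially many bits of precision suffice.
\end{proof}

The next lemma connects the tests with rational filters. It splits $1/A$ into few causal
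pieces, each of which lies almost in the span of one band. Partial fractions would not do,
since their terms can be far larger than their sum. Here the pieces are dominated by
$|1/A|$ at every frequency, and this is what allows an arbitrary input.

\begin{Lemma}[Splitting of a Denominator]\label{lem.split}
Let $A=\prod_{l=1}^n(1-\lambda_l\zeta)$ with all $|\lambda_l|\le1$. There are $1+n(L+1)$
complex power series $P_j$ with $\|P_j\|_1<\infty$, each attached to a band $(N,I)$ of
order $n$, such that:
\begin{enumerate}
\item $\sum_j|AP_j|^2\le Cn$ on the unit circle;
\item $\|1-A\sum_jP_j\|\le2n2^{-m}$;
\item for each $j$ and each polynomial $B$ of degree at most $n$ there are numbers $c_\nu$
with $|c_\nu|\le2T^{6n}\|B\|_1$ and
$\|P_jB-\sum_{\nu\in I}c_\nu F_{N,\nu}\|_1\le2^{1-m}T^{6n+6}\|B\|_1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $0\le k\le L+1$ put $M_k=nm2^k$ and $K_k=E_kU_k$, where
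\[
 E_k(\zeta)=\frac1{1+M_k(1-\zeta)},\qquad
 U_k(\zeta)=\Big(2^{-k}\sum_{\tau=0}^{2^k-1}\zeta^\tau\Big)^m .
\]
Then $K_k$ is the generating function of a random integer $X_k$, the independent sum of a
geometric variable and $m$ uniform ones. Let $|\zeta|\le1$ and $\varrho=|1-\zeta|$. Since
$\mathrm{Re}(1-\zeta)\ge0$,
\[
 |E_k|\le\min\{1,1/(M_k\varrho)\},\qquad |1-E_k|\le\min\{1,M_k\varrho\}.
\]
Also $|U_k|\le\min\{1,(2^{1-k}/\varrho)^m\}$ and $|1-U_k|\le m2^{k-1}\varrho$. Writing
$1-K_k=(1-E_k)+E_k(1-U_k)$ we obtain
\begin{equation}\label{eq.kernel}
 |1-K_k|\le\min\Big\{1+\frac1{2n},\,2M_k\varrho\Big\},\qquad
 |K_k|\le\frac1{M_k\varrho},\qquad
 |K_k|\le2^{-m}\ \text{ if }\varrho\ge2^{2-k}.
\end{equation}
Let $\psi_k(\zeta)=(1-K_k(\zeta))/(1-\zeta)=\sum_\tau\PP(X_k>\tau)\zeta^\tau$. The pieces are
$P_*=\prod_l\psi_0(\lambda_l\zeta)$ and
\[
 P_{k,i}=\prod_{l<i}\psi_{k+1}(\lambda_l\zeta)\cdot(\psi_{k+1}-\psi_k)(\lambda_i\zeta)\cdot
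 \prod_{l>i}\psi_k(\lambda_l\zeta),\qquad 0\le k\le L,\quad1\le i\le n .
\]

To prove item 1, note that multiplication by $A$ turns each $\psi$ into the corresponding
$1-K$. Since $(1+\frac1{2n})^n\le2$, (\ref{eq.kernel}) gives $|AP_*|\le2$ and
\[
 |AP_{k,i}|\le2\,|(K_k-K_{k+1})(\lambda_i\zeta)|\le12\min\{M_k\varrho_i,1/(M_k\varrho_i)\},
 \qquad\varrho_i=|1-\lambda_i\zeta| .
\]
As $M_k$ doubles with $k$, the sum of the squares over $k$ is at most $C$ for each $i$.

For item 2, the pieces telescope to give
$A\sum_jP_j=\prod_l(1-K_{L+1}(\lambda_l\zeta))$. Only coefficients of index below $T$ act on
our signals, so
\[
 \|K_{L+1}(\lambda_l\zeta)\|\le\PP(X_{L+1}<T)\le(T/2^{L+1})^m\le2^{-m}.
\]
The norm in item 2 is thus at most $(1+2^{-m})^n-1\le2n2^{-m}$.

For item 3, consider $P_{k,i}$ and take $N=N_k=2mM_{k+1}$. The piece $P_*$ is treated in the
same way with $k=0$. Put $R=1+1/(2M_{k+1})$, and let $|G|_R=\sum_\tau|G_\tau|R^\tau$, which
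is a submultiplicative norm. For $k'\in\{k,k+1\}$ we have $E_{k'}(R)\le2$ and
$U_{k'}(R)\le e^{1/(2n)}\le2$. Hence
\[
 |\psi_{k'}(\lambda_l\zeta)|_R\le\psi_{k'}(R)=\frac{K_{k'}(R)-1}{R-1}\le6M_{k+1}.
\]
Each of the $n$ factors of the piece therefore has norm at most $N$. As $R^n\le2$, the series
$G=P_{k,i}B$ has $|G|_R\le2N^n\|B\|_1$. As $R^N\ge2^m$, it follows that
$\sum_{\tau\ge N}|G_\tau|\le2^{1-m}N^n\|B\|_1$.

Put $c_\nu=G(e^{-2\pi\mathrm{i}\nu/N})$, so that $|c_\nu|\le2N^n\|B\|_1$. Summed over all
residues $\nu$, the polynomial $\sum_\nu c_\nu F_{N,\nu}$ has coefficients
$\sum_{a\ge0}G_{\tau+aN}$ for $\tau<N$. Its distance from $G$ in $\|\cdot\|_1$ is thus at most
$2^{2-m}N^n\|B\|_1$.

If $k\le2$ then $N\le D$, and $I$ contains all residues. Otherwise choose $I$ to contain every
$\nu$ for which the angular distance $\vartheta$ between $2\pi\nu/N$ and $\arg\lambda_i$ is
below $4\pi2^{-k}$, with $\arg0=0$. These residues are consecutive, and there are at most
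$4N2^{-k}=D$ of them. For $\nu\notin I$ we have
$|1-\lambda_ie^{-2\pi\mathrm{i}\nu/N}|\ge\vartheta/\pi\ge2^{2-k}$. By (\ref{eq.kernel}), the middle
factor of $P_{k,i}$ is then at most $2^{1-m}2^{k-2}\le2^{-m}N$ at this point, so
$|c_\nu|\le2^{-m}N^n\|B\|_1$. Since $\|F_{N,\nu}\|_1=1$, dropping these terms leaves a total error
of at most $(4+N)2^{-m}N^n\|B\|_1$. Finally $4\le N\le T^6$.
\end{proof}

Call a real signal $w$ an \emph{$n$-response} to a regressor $v$ if $Aw=\sum_cB_cv^c$, where $A$
is as in Lemma~\ref{lem.split} and each $B_c$ has degree at most $n$ and $\|B_c\|_1\le T^{2n}$.

\begin{Lemma}[Decorrelation]\label{lem.decor}
For all data, every $n\le T$, and every $n$-response $w$ to a regressor of dimension $Q$ at
node $i$,
\[
 \ip{y_i-p_i}{w}\le\sqrt\Phi\,\|w\|+\Phi,\qquad\text{where }\Phi=C\ell Qn^6L^4 .
\]
\end{Lemma}

\begin{proof}
We have $AP_jw=\sum_cP_jB_cv^c$. Replace each $P_jB_c$ by its approximation from item 3 of
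Lemma~\ref{lem.split} and take real parts. This gives a signal $w_j=(\theta_j^\top\phi_t)_t$ for
one of the tests, with $\|\theta_j\|_\infty\le2T^{8n}\le\sigma$. Since $2^{-m}\le T^{-30n}$ and
$Q\le T^3$,
\[
 \|w_j-\mathrm{Re}(AP_jw)\|\le Q\,2^{1-m}T^{8n+6}\sqrt T\le T^{-12}.
\]
There are at most $T^2$ pieces. Also $\|1/A\|\le T^n$, so $\|w\|\le T^{7n}$. Item 2, and item 1
combined with Parseval's identity, now give
\[
 \Big\|w-\sum_jw_j\Big\|\le\frac1T,\qquad \sum_j\|w_j\|^2\le Cn\|w\|^2+1 .
\]
Apply Lemma~\ref{lem.test} to $\eta\theta_j$, where $0<\eta\le1$, divide by $\eta$, and sum over
the $O(nL)$ pieces. With $\Psi=\ell Qn^5L^4$ the result is
\[
 \ip{y_i-p_i}{w}\le C\eta n\|w\|^2+C\Psi/\eta .
\]
Take $\eta=\min\{1,\sqrt{\Psi/n}/\|w\|\}$.
\end{proof}

\section{IDENTIFICATION WITH NOISY DATA}

\subsection{Noise Model}

\begin{Definition}[Noisy Measurements]\label{def.noise}
The measurements are $y=x+\xi+b$, with entries in $[-1,1]$. There is a filtration $(\F_t)$ such
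that $y_t$ and $\xi_t$ are $\F_t$-measurable, $u_t$ is $\F_{t-\ell}$-measurable,
$|\xi_{i,t}|\le2$, and $\E[\xi_t\mid\F_{t-\ell}]=0$. The disturbance $b$ is arbitrary.
\end{Definition}

For $\ell=1$ this allows martingale noise and any feedback controller. A larger $\ell$ allows
coloured noise. The term $b$ collects whatever is not random or not modelled.

\subsection{Rates of Convergence}

\begin{Theorem}[Rates for Wiener Networks]\label{thm.rate}
Let the data obey Definitions~\ref{def.net}, \ref{def.circle} and \ref{def.noise}, and let $p$ be
the output of the decorrelating estimator. For $0<\delta<1$ put
\[
 \eps=\frac{\ell\,\big(dn^6L^4+\log(1/\delta)\big)}{T}.
\]
\begin{enumerate}
\item[(a)] If all difference quotients of the $f_i$ lie in $[1/\kappa,1]$, then with probability
at least $1-\delta$,
\[
 \frac{\|p-x\|_\mu^2}T\le C\Big(\frac{\kappa+\Gamma}\alpha\Big)^2
 \Big(\eps^{2/3}+\frac{\|b\|_\mu^2}T\Big).
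\]
\item[(b)] If instead all $|z_{i,t}|\le\bar z$ for a constant $\bar z\ge1$, then with probability
at least $1-\delta$,
\[
 \frac{\|p-x\|_\mu^2}T\le C\,\frac{\bar z+\Gamma}\alpha
 \Big(\eps^{1/2}+\frac{\|b\|_\mu}{\sqrt T}\Big).
\]
\end{enumerate}
\end{Theorem}

Part (b) covers saturations, dead zones and rectifiers. Neither part needs persistency of
excitation, and the distance from the poles of $G_{ij}$ to the unit circle does not appear.

\begin{proof}
Put $e=x-p$. We may assume $\eps\le1$, since $\|e\|_\mu^2\le4T$. Let $Z^{[J]}$ be $Z$ with each
$g_{ij}$ replaced by $g_{ij}^{[J]}$. Then
\begin{equation}\label{eq.ZJ}
 \|Z_i^{[J]}(p)-Z_i(p)\|\le\Gamma\sqrt T/J .
\end{equation}
In Lemma~\ref{lem.decor} we have $\Phi\le C\eps TJ$ for the regressor of resolution $J$, and
$\Phi\le C\eps T$ for a scalar regressor. For any signal $w$,
\begin{equation}\label{eq.three}
 \ip ew_\mu=\ip{y-p}w_\mu-\ip\xi w_\mu-\ip bw_\mu .
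\end{equation}

We first bound the noise term. Suppose that $w_t$ is $\F_{t-\ell}$-measurable, as it is for each
$w$ below, and fix $\eta>0$. Put $X_t=-\sum_i\mu_i\xi_{i,t}w_{i,t}$ and
$W_t=\sum_i\mu_iw_{i,t}^2$. Then $X_t^2\le4W_t$, so Hoeffding's lemma gives
$\E[\exp(\eta X_t/2-\eta^2W_t/2)\mid\F_{t-\ell}]\le1$. The product of these exponentials over a
residue class modulo $\ell$ has expectation at most one. The geometric mean of the $\ell$
products is at most their arithmetic mean, so it too has expectation at most one. By Markov's
inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq.noise}
 -\ip\xi w_\mu\le\eta\|w\|_\mu^2+\frac{2\ell\log(1/\delta)}\eta
 \le\eta\|w\|_\mu^2+\frac{2\eps T}\eta .
\end{equation}

\emph{Part (a).} Let $h_i=f_i^{-1}$. Its difference quotients lie in $[1,\kappa]$, and
$|h_i|\le2\kappa$ on $[-1,1]$. Put $\gamma=\kappa+\Gamma$. Since $Z(x)=h(x)$,
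\[
 Z(p)-h(p)=\big(h(x)-h(p)\big)-\big(Z(x)-Z(p)\big).
\]
Hence (\ref{eq.circle}) gives
\begin{equation}\label{eq.passive}
 \ip e{Z(p)-h(p)}_\mu\ge\alpha\|e\|_\mu^2,\qquad \|Z(p)-h(p)\|_\mu\le\gamma\|e\|_\mu .
\end{equation}
Take $J=\lceil\eps^{-1/3}\rceil$ and $w=(Z^{[J]}(p)-h^{[J]}(p))/\gamma$. By (\ref{eq.interp}),
$A_iw_i$ is a combination of the entries of the regressor of resolution $J$, with polynomial
coefficients of degree at most $n$ and norm at most $4T^n$. So $w_i$ is an $n$-response. Put
$\beta=\alpha/\gamma\le1$ and $a=\sqrt T/J$. By (\ref{eq.ZJ}) and the interpolation bound for $h$,
the signal $w$ is within $a$ of $(Z(p)-h(p))/\gamma$. Thus
\[
 \ip ew_\mu\ge\beta\|e\|_\mu^2-a\|e\|_\mu,\qquad \|w\|_\mu^2\le2\|e\|_\mu^2+2a^2 .
\]
Bound the three terms of (\ref{eq.three}) by Lemma~\ref{lem.decor}, by (\ref{eq.noise}) and by
Cauchy--Schwarz. With $\eta=\beta/12$ this gives
\[
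 \ip ew_\mu\le3\eta\|w\|_\mu^2+\frac C\eta\big(\eps TJ+\|b\|_\mu^2\big)
 \le\frac\beta2\big(\|e\|_\mu^2+a^2\big)+\frac C\beta\big(\eps TJ+\|b\|_\mu^2\big).
\]
As $a\|e\|_\mu\le\beta\|e\|_\mu^2/4+a^2/\beta$, we conclude that
$\|e\|_\mu^2\le C\beta^{-2}(T/J^2+\eps TJ+\|b\|_\mu^2)$. This is (a).

\emph{Part (b).} Redefine $f_i$ outside $[-\bar z,\bar z]$ to be continuous with slope one. This
does not change $x$. For $c\in[-1,1]$ let $h_i(c)$ be the smallest point of
$[-\bar z-2,\bar z+2]$ at which $f_i$ equals $c$. It exists because $|f_i(0)|\le1$, and $h_i$ is
nondecreasing with $|h_i|\le3\bar z$. Fix $i$ and $t$ and drop these indices. By monotonicity,
$p'=f(h^{[T]}(p))$ lies between the same two knots as $p$, so $|p'-p|\le2/T$. Since $f$ is
nondecreasing and $1$-Lipschitz,
\[
 (x-p)\big(z-h^{[T]}(p)\big)\ge(x-p')^2-8\bar z/T\ge(x-p)^2-16\bar z/T .
\]
Now put $w=Z(p)-h^{[T]}(p)$ and $\gamma=\bar z+\Gamma$. Summing the last inequality and using
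(\ref{eq.circle}) gives
\begin{equation}\label{eq.lowb}
 \ip ew_\mu\ge\alpha\|e\|_\mu^2-16\bar z .
\end{equation}
Also $\|Z_i(p)-z_i\|\le2\Gamma\sqrt T$. So $w_i$ and $Z_i^{[1]}(p)$ have norm at most
$C\gamma\sqrt T$.

Let $J_*$ be a power of two in $[\eps^{-1/2},2\eps^{-1/2}]$, and write
\[
 Z_i(p)=Z_i^{[1]}(p)+\sum_{J=1,2,4,\dots,J_*/2}\big(Z_i^{[2J]}(p)-Z_i^{[J]}(p)\big)
 +\big(Z_i(p)-Z_i^{[J_*]}(p)\big).
\]
We bound the inner product of each term with $y_i-p_i$. The first term is an $n$-response at
resolution $1$, and Lemma~\ref{lem.decor} gives $C\gamma T\sqrt\eps$. The term with index $J$ is an
$n$-response at resolution $2J$, of norm at most $2\Gamma\sqrt T/J$. It contributes at most
$C\Gamma T\sqrt{\eps/J}+C\eps TJ$, and these bounds sum to at most $C\gamma T\sqrt\eps$. The last
term contributes at most $2\Gamma T/J_*$, by (\ref{eq.ZJ}) and Cauchy--Schwarz.

By (\ref{eq.interp}) and monotonicity, $h_i^{[T]}(p_i)$ is a combination of the scalar regressors
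whose coefficients have absolute sum at most $9\bar z$. Each scalar regressor, with either sign, is
a response to itself of norm at most $\sqrt T$. Altogether
$\ip{y-p}w_\mu\le C\gamma T\sqrt\eps$. With $\eta=\sqrt\eps/\gamma$, (\ref{eq.noise}) gives the same
bound for $-\ip\xi w_\mu$. Lastly $|\ip bw_\mu|\le C\gamma\sqrt T\|b\|_\mu$. Combining
(\ref{eq.three}) and (\ref{eq.lowb}), and using $T\sqrt\eps\ge1$, proves (b).
\end{proof}

The exponent $2/3$ in (a) cannot be improved, even without dynamics or limits on computation. Take
$z_t=u_t$ independent and uniform on $[-\frac12,\frac12]$, and $y_t=\pm1$ with mean $f(z_t)$. Let
$f(z)$ be $3z/4$ plus a tent of slope $1/4$ and unknown sign on each of $\lceil T^{1/3}\rceil$ equal
subintervals, so that $\kappa=2$. Flipping one sign changes the law of the record by $O(1)$ in
Kullback--Leibler divergence. Assouad's lemma \cite[Ch.~2]{tsybakov} then gives the classical lower
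bound of order $T^{-2/3}$.

Theorem~\ref{thm.rate} also covers the noise model of \cite{minlip}, namely
$y_t=f_0((Gu)_t+v_t)$. Let $f_0$ be any nondecreasing function into $[-1,1]$, for instance a
quantizer. Let $v$ be stationary and independent of $u$, with $v_t$ independent of
$(v_\tau)_{\tau\le t-\ell}$ and with a density bounded by $D_0$. Then $f(z)=\E f_0(z+v_t)$ is
nondecreasing and $2D_0$-Lipschitz. Definition~\ref{def.noise} holds with $x=f(Gu)$ and $b=0$, if
$\F_t$ is generated by all of $u$ and by $v$ up to time $t$. So if $2D_0G$ is a filter as in
Definition~\ref{def.net} and $|(Gu)_t|\le1$, part (b) bounds the mean squared error by
$C(1+D_0)\sqrt\eps$, however long the impulse response is.

\subsection{A Model from a Convex Program}

The predictions are a denoised record, so an equation-error fit to them is no longer biased by the
sensors. Assume now that the network is FIR with linear links: $A_i=1$ and $g_{ij}(s)=s$. Assume
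also that $n$, $\mu$ and bounds $\alpha\le\frac12$, $\Gamma\ge1$, $\kappa\ge2$ are given.

\begin{Definition}[Convex Fit]
Minimize $\|\hat Z(p)-\hat h(p)\|_\mu$ over the following unknowns. The map $\hat Z$ has the form
(\ref{eq.net}) with linear links, its filters are polynomials of degree at most $n$ and norm
$\|\cdot\|_1$ at most $T^n$, and it satisfies (\ref{eq.circle}). Each $\hat h_i$ is continuous and
piecewise linear with knots $-1+2k/T$, has slopes in $[1,\kappa]$ and slope one outside $[-1,1]$, and
satisfies $|\hat h_i(0)|\le2\kappa$. From any feasible point whose value is within $1$ of the minimum,
return $\hat Z$ and $\hat f_i=\hat h_i^{-1}$.
\end{Definition}

Since $\hat Z$ is affine, (\ref{eq.circle}) consists of two linear matrix inequalities in its
coefficients, and it extends to all real signals. The program is therefore semidefinite. Its feasible
set is bounded, and zero filters with $\hat h_i(c)=3c/2$ give an explicit interior point, so it can be
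solved in polynomial time. The lower bound on the slopes of $\hat h$ is the constraint of MINLIP.
Imposing stability by convex constraints follows \cite{tobenkin17}.

\begin{Theorem}[Simulation Error]\label{thm.model}
Let $\hat x$ be the output of the returned model when it is driven by $u$ alone, so that
$\hat x=\hat f(\hat Z(\hat x))$. Under the assumptions of Theorem~\ref{thm.rate}(a), with probability at
least $1-\delta$,
\[
 \frac{\|\hat x-x\|_\mu^2}T\le C\Big(\frac{\kappa+\Gamma}\alpha\Big)^4
 \Big(\eps^{2/3}+\frac{\|b\|_\mu^2}T\Big).
\]
\end{Theorem}

\begin{proof}
The signal $\hat x$ is well defined, because $\hat Z(\hat x)_t$ involves only earlier values of $\hat x$.
The pair $(Z,h^{[T]})$ is feasible. By (\ref{eq.passive}), its value is at most
$(\kappa+\Gamma)\|x-p\|_\mu+\kappa/\sqrt T$. The argument for (\ref{eq.passive}) also applies to the
returned model, and gives
\[
 \alpha\|\hat x-p\|_\mu^2\le\ip{\hat x-p}{\hat Z(p)-\hat h(p)}_\mu .
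\]
Hence $\alpha\|\hat x-p\|_\mu\le(\kappa+\Gamma)\|x-p\|_\mu+\kappa/\sqrt T+1$. The triangle inequality and
Theorem~\ref{thm.rate}(a) complete the proof.
\end{proof}

\section{A Hidden Nonlinearity}

Consider the Wiener--Hammerstein system
\begin{equation}\label{eq.wh}
 x=G_2f(G_1u),\qquad f(z)=\tfrac12(z+z_+),
\end{equation}
where $z_+=\max(z,0)$ and $G_1,G_2$ are polynomials of degree at most $n$ with
$\|G_1\|_1,\|G_2\|_1\le1$. Up to a delay of one sample, this is a network of two nodes with $\kappa=2$,
$\Gamma=1$ and $\alpha=\frac12$ for equal weights. If the inner signal $f(G_1u)$ has a noisy sensor too,
Theorem~\ref{thm.rate} gives the rate $T^{-2/3}$. We now remove that sensor.

\begin{Definition}[Learning Parities with Noise, LPN]
A secret $a^*\in\{0,1\}^k$ is to be recovered with probability at least $3/4$ from independent examples.
An example is a uniform $a\in\{0,1\}^k$ together with the parity of $a^\top a^*$, flipped with
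probability $1/4$.
\end{Definition}

It is a standard cryptographic assumption that LPN has no randomized polynomial-time algorithm. The
algorithm of \cite{bkw} takes time $2^{O(k/\log k)}$.

\begin{Theorem}[Hardness of Wiener--Hammerstein Identification]\label{thm.hard}
In (\ref{eq.wh}), let the $y_t\in\{-1,1\}$ be independent with means $x_t$. Suppose that a randomized
polynomial-time algorithm, given $n$ and $T$, computes $p_t$ from $u_1,\dots,u_t$ and
$y_1,\dots,y_{t-1}$. Suppose that, for some constants $c_1,c_2>0$, it achieves
\[
 \frac1T\,\E\|p-x\|^2\le c_1n^{c_1}T^{-c_2}
\]
for all such systems and all rational inputs in $[-1,1]$. Then LPN can be solved in randomized polynomial
time.
\end{Theorem}

The nonlinearity here is known and invertible, and the algorithm is not asked to return a model. Hardness
is known for static networks with one hidden layer \cite{klivans,brutzkus}, and writing a parity as a sum
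of rectifiers is standard. The additional difficulty is that (\ref{eq.wh}) has only one nonlinearity and is
observed at every instant, so partial sums and transients could reveal $G_1$. The proof makes these leaks
exponentially small.

\begin{proof}
We may assume that $k$ is even and large. Put $R=2k^3$ and $N=2R+1$, and take
\[
 G_1=\frac1{k+1}\Big(1+\sum_{j=1}^ka_j^*\zeta^{jN}\Big),\qquad
 G_2=\Big(\frac{1-\zeta}2\Big)^R,\qquad n=kN .
\]
Let $(c_\tau)_{\tau\ge0}$ be the $2k$-periodic sequence whose period lists the quadruples
$(o+1,o,o-1,o)$ for $o=1,3,\dots,k-1$. Call $\frac1{2k}\sum_{\tau=0}^{2k-1}(-1)^\tau\chi_\tau$ the
\emph{alternating mean} of a $2k$-periodic sequence $\chi$. It vanishes for constants and for $c$. For an
integer $\upsilon$, the expression $(o+1-\upsilon)_+-2(o-\upsilon)_++(o-1-\upsilon)_+$ equals $1$ if
$\upsilon=o$, and $0$ otherwise. So for $0\le\upsilon\le k$ the alternating mean of $(c-\upsilon)_+$ is
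$1/(2k)$ if $\upsilon$ is odd, and $0$ if it is even.

\emph{The input.} Divide time into blocks of $N$ samples, with positions $\tau=0,\dots,2R$, and group the
blocks into frames of $2k+1$. Let $\beta_\tau=2^{-R}\binom R\tau$, which vanishes for $\tau>R$. Each frame
carries an independent uniform $a\in\{0,1\}^k$. In its successive blocks the input is $\beta_\tau/k$ times
\[
 -a_k,\ \dots,\ -a_1,\qquad c_\tau,\qquad \underbrace{-k,\ \dots,\ -k}_{k\text{ blocks}} .
\]
Call the middle block the read-out block, and put $\upsilon=a^\top a^*$.

\emph{The output.} In a read-out block, $G_1u=\beta_\tau(c_\tau-\upsilon)/(k(k+1))$. In every other block
$G_1u\le0$. Indeed, the taps reach a read-out block only from the $k$ blocks after it, and there the
current level $-k$ outweighs $c_\tau\le k$. On these other blocks $f$ thus acts linearly. Since $f$ is
positively homogeneous, in every block $f(G_1u)=\beta_\tau\chi_\tau$ for a $2k$-periodic sequence $\chi$
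bounded by one. The alternating mean of $\chi$ is $\omega_0=1/(4k^2(k+1))$ in a read-out block with
$\upsilon$ odd, and zero in all other cases.

The response of $G_2$ to $\beta_\tau\chi_\tau$ stays within the block. Expand $\chi$ in the exponentials
$e^{\mathrm{i}\theta\tau}$, where $\theta=\pi j/k$ and $0\le j<2k$. The coefficients have modulus at most
one, and the coefficient at $\theta=\pi$ is the alternating mean. The response to
$\beta_\tau e^{\mathrm{i}\theta\tau}$ has the generating function
$((1-\zeta)(1+e^{\mathrm{i}\theta}\zeta)/4)^R$. For $\theta\ne\pi$ its modulus at
$\zeta=e^{-\mathrm{i}\omega}$ is
\[
 \Big|\frac{\sin(\omega-\theta/2)+\sin(\theta/2)}2\Big|^R
 \le\Big(\frac{1+\cos(\pi/2k)}2\Big)^R=\cos^{2R}\frac\pi{4k}\le e^{-k},
\]
and this also bounds each of its coefficients. Let $\varpi$ be the coefficient sequence of
$\omega_0((1-\zeta)/2)^{2R}$. We have shown that, up to an error of $2ke^{-k}$ per sample, $x$ equals
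$\varpi$ on read-out blocks with $\upsilon$ odd and vanishes elsewhere. Call the experiment in which $y$ has
exactly these means \emph{ideal}. Its distance from the true experiment in total variation is at most
$Tke^{-k}$.

\emph{Simulation from LPN examples.} Let $\PP_0$ and $\PP_1$ be the ideal laws of $y$ on a read-out block for
even and odd $\upsilon$. Then $\PP_0$ is uniform. Since $\|\varpi\|_1=\omega_0\le\frac12$, the ratio
$\PP_1/\PP_0=\prod_\tau(1+\varpi_\tau y_\tau)$ lies in $[\frac12,2]$. Hence
$\mathbb Q_0=(3\PP_0-\PP_1)/2$ and $\mathbb Q_1=(3\PP_1-\PP_0)/2$ are probability laws, and they can be
sampled efficiently by rejection from $\PP_0$. Given an example with vector $a$ and label $j$, use $a$ for
the frame, draw the read-out measurements from $\mathbb Q_j$, and draw all other measurements uniformly. As
$\frac34\mathbb Q_j+\frac14\mathbb Q_{1-j}=\PP_j$, this reproduces a frame of the ideal experiment.

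\emph{Recovery of the secret.} Let $T$ be a whole number of frames, and pick one frame uniformly at random.
Guess that its $\upsilon$ is odd if the prediction at position $R$ of its read-out block is closer to
$\varpi_R$ than to $0$. We have $|\varpi_R|\ge\omega_0/N$, and a wrong guess forces
$|p_t-x_t|\ge|\varpi_R|/4$ at that time. By Markov's inequality, the guess is wrong in the true experiment
with probability at most
\[
 16\,\varpi_R^{-2}\,(2k+1)N\cdot c_1n^{c_1}T^{-c_2}.
\]
This is at most $1/(32k)$ for some $T$ polynomial in $k$. In the ideal experiment the probability is then at
most $1/(16k)$.

Now draw the read-out measurements of the chosen frame from $\PP_0$, whatever its parity. Since
$\PP_0\le2\PP_1$, the error probability is at most $1/(8k)$. This last experiment needs no label for the chosen
frame, so we can run it on any vector $a$, filling the earlier frames from LPN examples. Run it on a uniform
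$a$ and on the $k$ vectors obtained by flipping one coordinate of $a$. Each of these is uniform, so all $k+1$
parities are correct with probability at least $3/4$. Their differences modulo $2$ are the entries of $a^*$.
\end{proof}

\section{DISCUSSION}

Unknown monotone nonlinearities, unknown poles, sensor noise and feedback under the circle condition can be
handled together in polynomial time, provided that the input or the output of each nonlinearity is measured.
Under the LPN assumption, this fails for the simplest structure that violates the proviso. The same system
passes from intractable to tractable when one noisy sensor is added.

The results have limits. They concern a new estimator, not the noisy MINLIP program of \cite{minlip}. The
factor $n^6$ and the running time are large, and no experiments are reported. The error is measured on the
outputs along the record, since the parameters need not be identifiable under an arbitrary input. A model of the
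true structure is obtained only for FIR networks with linear links and slopes bounded below. Process noise inside
a feedback loop is covered only through the term $b$. The main open questions are whether the circle condition
can be weakened to a finite incremental gain, and whether Theorem~\ref{thm.hard} persists for white Gaussian
inputs.

\end{document}
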